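\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\etal}{{\it et al.}}
\begin{document}

\title{A Limiting Lorenz Map for Chaotic Population Spikes\\
in a Neural Field with Slow Synaptic Depression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of continuous attractor neural networks with short-term synaptic
depression show population spikes of irregular height in the absence of input.
We determine the law of such spikes in a limiting regime. The coupling width
and the depression strength are tuned close to special values, recovery is
sufficiently slow, and global inhibition is sufficiently weak. We prove that
the map from one nearly uniform spike to the next converges, with all
derivatives, to an explicit map whose amplitude dynamics is unimodal. An open
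set of weakly modulated states then fires forever, although their spatial
averages would fall silent. Asymptotically, the height of a spike is linear in
the preceding interval. The heights can be chaotic while the axis of the
modulation is remembered for all time. For large finite networks restricted to
mirror-symmetric states, there is a Sinai--Ruelle--Bowen measure for a set of
widths of positive measure. The parameter windows are very narrow, and the
proof does not reach the values used in the simulations.
\end{abstract}

\maketitle

\section{introduction}

A ring of neurons with translation-invariant couplings can store an angle in
the position of its activity profile \cite{Amari}. This is the principle of
continuous attractor neural networks (CANNs). Real synapses weaken with use
and recover slowly \cite{TM}. Such short-term synaptic depression (STD) can set
the profile in motion \cite{Fung}, and it can break the activity into
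population spikes \cite{Loebel}. It is natural to ask what governs these
spikes when they become irregular, and whether the network can then still
store an angle.

Wang \etal\ found irregular spikes in a CANN with STD, very weak inhibition
and no input \cite{Wang}. They plotted each spike height against the previous
one and inferred chaos from this Lorenz map. They also observed that a height
depends almost linearly on the preceding interval. Their initial condition
placed the spikes and anti-spikes at $0$ and $\pi$. Their analysis covers the
uniform dynamics and the linear stability of uniform firing, while the Lorenz
map remained numerical.

Related models behave similarly. Cortes \etal\ traced chaos in the
Tsodyks--Markram model to numerically computed Shilnikov orbits
\cite{Cortes}. Park and Ermentrout observed chaotic bump motion in a neural
field with adaptation and input \cite{Park}. We know of no earlier proof of
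chaos for the input-free network of Ref.~\cite{Wang}, and of no derivation of
a Lorenz map for it.

In this paper we derive such a map for nearly uniform spikes, in a limit of
slow recovery and weak inhibition, with the coupling width and the depression
strength finely tuned. If $h_j$ is the height of the $j$th spike above a
reference level, in suitable units, then
\begin{equation}
h_{j+1}=-\log\left[\rho^2\left(1+e^{-h_j}\right)e^{2\gamma_*h_j}-1\right]+o(1).
\label{eq:lorenz}
\end{equation}
Here $\gamma_*$ is a small positive constant, and $\rho$ is a free parameter
set by the width. The mechanism is as follows. Depression is made slightly too
strong for uniform spikes to recur. A weak spatial modulation lowers the
ignition threshold and restores them. When the modulation is barely
sufficient, the network lingers at threshold, and the modulation grows during
the wait.

Our starting point is that the limiting uniform dynamics is the Selkov
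oscillator \cite{Selkov}. Its limit cycle disappears in a heteroclinic cycle
through infinity, as argued by Merkin \etal\ \cite{Merkin} and proved by
Brechmann and Rendall \cite{BR}. Two other ideas have precedents. Spatial
instabilities of uniform oscillations near a homoclinic orbit were studied by
Argentina, Coullet and Risler \cite{ACR}. Obtaining a unimodal map by making a
transverse coefficient vanish is familiar from inclination flips \cite{flip}.
Those theories concern equilibria at a finite distance, so we estimate the
passage through the spike directly.

Section~\ref{sec:model} introduces the model and three lemmas about its
threshold orbit. Section~\ref{sec:map} derives the return map.
Section~\ref{sec:chaos} deduces sustained firing, memory and chaos, and
Sec.~\ref{sec:disc} discusses their scope. The lemmas are proved in the
appendices. No proof relies on simulation.

\section{\label{sec:model}spikes under slow recovery and weak inhibition}

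Neurons are labeled by $x\in(-\pi,\pi]$, with periodic boundary conditions,
and $\av{\cdot}$ denotes the average over $x$. Without input, the model of
Ref.~\cite{Wang} is
\begin{equation}
\tau_s\partial_t\hat U=-\hat U+G*(pr),\qquad
\tau_d\partial_tp=1-p-\beta pr,\qquad
r=\frac{[\hat U]_+^2}{1+\frac{k}{8\sqrt{2\pi}a}\int[\hat U]_+^2dx},
\end{equation}
where $G(x)=e^{-x^2/2a^2}/(\sqrt{2\pi}a)$ for $|x|\le\pi$. Put $J_a=\int G$
and $J=G/J_a$. We measure time in units of $\tau_s$ and write
$\hat U=(J_a/\beta)U$ and $p=(\beta/J_a^2)V$. Positive solutions obey
\begin{equation}
\partial_tU=-U+\frac{J*(VU^2)}{1+s\av{U^2}},\qquad
\partial_tV=\lambda\left(1-\frac{VU^2}{1+s\av{U^2}}\right)-\varepsilon V,
\label{eq:field}
\end{equation}
with
\[
\varepsilon=\frac{\tau_s}{\tau_d},\qquad
\lambda=\frac{\varepsilon J_a^2}{\beta},\qquad
s=\frac{\sqrt{2\pi}\,kJ_a^2}{8a\beta^2}.
\]
Fixed $\lambda$ and $s$ correspond to the scalings $\beta\sim\varepsilon$ and
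$k\sim\varepsilon^2a$ identified in Ref.~\cite{Wang}. We first take
$\varepsilon=s=0$, and restore small positive values afterwards.

\subsection{The threshold orbit of the homogeneous dynamics}

For $\varepsilon=s=0$ and $\lambda=\eta$, uniform solutions satisfy
\begin{equation}
u'=-u+u^2v,\qquad v'=\eta(1-u^2v).
\label{eq:selkov}
\end{equation}
Throughout the paper we use the abbreviations
\[
z=1/u,\quad n=uv,\quad f=u^2v,\quad P=e^tu,\quad
\omega=\eta u+v,\quad D=\omega+\eta-z.
\]
They satisfy
\begin{equation}
z'=z-v,\qquad P'=nP,\qquad \omega'=\eta(1-u),\qquad D'=D-2\eta u.
\label{eq:aux}
\end{equation}

\begin{lemma}\label{lem:orbit}
For some $\eta\in(4/5,8/9)$, Eq.~(\ref{eq:selkov}) has a solution $\Gamma$,
defined for all $t$, on which $z$ increases from $0$ to $\infty$ and
$0<n,f<1$. As $t\to-\infty$, $z$ is of order $e^t$. As $t\to\infty$,
$z-v=\eta+O(1/t)$, and hence $z=\eta t+O(\log t)$.
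\end{lemma}

This is the connecting orbit of Ref.~\cite{BR}. It descends from an
infinitely high spike and then stays at the ignition threshold forever.
Appendix~\ref{app:orbit} constructs it together with the bounds that we need.
We fix this $\eta$ and choose the origin of time so that $u(0)=1$.

\subsection{Waves along the threshold orbit}

Let $Q_m=\int J(x)\cos mx\,dx$ and $\gamma_m=2Q_m-1$. The coefficient $Q_1$
decreases from $1$ to $0$ as $a$ increases, since $a^3dQ_1/da$ is the
covariance of $\cos x$ and $x^2$ under $J$, which is negative. Hence
$\gamma_1=0$ at a single width $a_0$, about $1.2$.

The density $J$ is a mixture of uniform densities on arcs $[-\theta,\theta]$,
and $|\sin m\theta|<m\sin\theta$ for $m\ge2$ and $0<\theta<\pi$. Thus
$|Q_m|<Q_1$ for $m\ge2$. Since $Q_m\to0$, we have $\sup_{m\ge2}\gamma_m<0$
near $a_0$.

Write $U=u(1+\xi)$ and $V=v+y$ near a solution of Eq.~(\ref{eq:selkov}).
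To first order, a Fourier mode with $\gamma=\gamma_m$ and $Q=(1+\gamma)/2$
obeys
\begin{equation}
\xi'=\gamma n\xi+Quy,\qquad y'=-\eta u^2y-2\eta f\xi.
\label{eq:lin}
\end{equation}
In terms of $w=\eta u\xi+Qy$,
\begin{equation}
\xi'=(\gamma n-\eta u^2)\xi+uw,\qquad w'=-\eta u\xi.
\label{eq:linw}
\end{equation}
Along $\Gamma$ this gives, also for complex $\gamma$,
\begin{equation}
(\eta|\xi|^2+|w|^2)'=2\eta(n\operatorname{Re}\gamma-\eta u^2)|\xi|^2.
\label{eq:energy}
\end{equation}

Only one solution of Eq.~(\ref{eq:lin}) survives the descent along $\Gamma$.
Take data $(\xi^0,y^0)$ at a time $t_0<0$, and let
$S(t,t')=\exp(-\eta\int_{t'}^tu^2)$. Since $f<1$ and
$v(t)\ge\eta\int_{t_0}^tS(t,t')dt'$,
\begin{equation}
|y(t)-y^0S(t,t_0)|\le2v(t)\sup_{[t_0,t]}|\xi|.
\label{eq:ybound}
\end{equation}
Moreover $\int_{-\infty}^0n\,dt<\infty$, and $\int_{t_0}^0uS(t,t_0)dt\to0$ as
$t_0\to-\infty$. Successive approximation therefore gives a unique solution
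$(\xi_\gamma,y_\gamma)$ tending to $(1,0)$ at $-\infty$, analytic in $\gamma$.
It also shows that the solution started at $t_0$ is uniformly bounded on
$[t_0,0]$ and converges to $\xi^0(\xi_\gamma,y_\gamma)$.

Between $t_0$ and $0$, the Wronskian of these two solutions is multiplied by
$\exp\int(\gamma n-\eta u^2)=O(e^{-\eta u(t_0)^2/2})$. Hence, uniformly for
bounded data and bounded $\gamma$,
\begin{equation}
(\xi,y)(0)=[\xi^0+o(1)]\,(\xi_\gamma,y_\gamma)(0)+O(e^{-\eta u(t_0)^2/2}).
\label{eq:align}
\end{equation}

The return map involves three quantities defined on $\Gamma$. With
$E(t)=\exp(-t-\eta\int_t^\infty u^2)$, they are
\begin{align}
M&=\int_{-\infty}^\infty E(z-v)(1-f)\,dt>0,\\
c(\gamma)&=\int_{-\infty}^\infty E(1-u)
(v\xi_\gamma^2+2\xi_\gamma y_\gamma)\,dt,\label{eq:c}\\
C(\gamma)&=\lim_{t\to\infty}\xi_\gamma P^{-\gamma}.
\end{align}
The first two measure how the threshold is shifted by a change of $\lambda$
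and by a wave. The third measures how much of a wave enters the growing
direction during the rest. By Eq.~(\ref{eq:energy}), $c$ is finite and
continuous for $\operatorname{Re}\gamma<1/2$.

\begin{lemma}\label{lem:sign}
$c(0)>0$.
\end{lemma}

\begin{lemma}\label{lem:zeros}
$C$ is analytic for $\operatorname{Re}\gamma>0$. Locally uniformly in this
half plane, as $t\to\infty$,
\begin{equation}
\xi_\gamma=CP^\gamma[1+O(1/t)]+O(1),\qquad
w_\gamma=O(1+|CP^\gamma|/t).
\label{eq:asym}
\end{equation}
Moreover, $C$ changes sign at infinitely many positive values of $\gamma$,
accumulating at $0$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:sign} and \ref{app:zeros}.

\section{\label{sec:map}from one spike to the next}

Fix a sufficiently small $\gamma_*>0$ at which $C$ changes sign, and let $a_*$
be the width with $\gamma_1=\gamma_*$. Then $c(\gamma_*)>0$. We introduce a
large parameter $T$, roughly the interval between spikes, and put
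$\delta=e^{-T}$. Given a real $\rho\ne0$, we choose $\lambda$, and $a$ near
$a_*$, by
\begin{equation}
\lambda=\eta\left(1-\frac{\delta}{M}\right),\qquad
C(\gamma_1(a))=-\rho\,\eta\gamma_*T^2(\eta T^2e^T)^{-\gamma_*}.
\label{eq:tuning}
\end{equation}
The zero of $C$ has odd order, so this determines $a$ for large $T$. The
solution is analytic in $\rho$ near the real axis, away from $0$, and $a-a_*$
is exponentially small in $T$.

Let $R=T^{3/4}$, and let $t_0$ be the time at which $u=R$ on $\Gamma$. We
observe the network whenever $\av{\eta U+V}$ decreases through $\omega(t_0)$.
States on this section are written as
\begin{equation}
U=R(1+\delta^{1/2}A)+\delta^{2/3}\zeta,\qquad
V=v(t_0)+\delta^{1/2}B-\eta\delta^{2/3}\zeta.
\label{eq:section}
\end{equation}
Here $\zeta$ is a number, and $A,B$ are functions of mean zero in the Sobolev
space $H^1$ or $H^2$. Let $A_m$ be the Fourier coefficients of $A$, and
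$A^{(1)}$ its first harmonic. The margin by which the state exceeds the
threshold is
\begin{equation}
X=\sum_{m\ne0}c(\gamma_m(a_*))A_mA_{-m}-1.
\end{equation}
The time of a spike is the time at which $\av U$ rises through $T/2$. Its
height is the maximum of $U$ during the return.

\begin{theorem}\label{thm:map}
Let $\mathcal B$ be a bounded set of $(\rho,A,B,\zeta)$ on which $|\rho|$ and
$X$ have positive lower bounds. There are numbers $\varepsilon_0(T)>0$ such
that the following holds under Eq.~(\ref{eq:tuning}), for large $T$ and
$0\le\varepsilon,s\le\varepsilon_0(T)$.

Every state in $\mathcal B$ produces one spike and returns to the section.
As $T\to\infty$, the return map $\mathcal R$ converges to
\begin{equation}
(A,B,\zeta)\longmapsto\left(\rho X^{-\gamma_*}A^{(1)},\,0,\,0\right),
\label{eq:limit}
\end{equation}
uniformly on $\mathcal B$ with all derivatives, including those in $\rho$.

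The height of the spike, and the time from the section to the spike, each
equal $-\log X+o(1)$ plus a constant depending only on $T$. The time from the
spike back to the section is $\log(T/R)+o(1)$.
\end{theorem}

We prove uniform convergence on a complex neighborhood of $\mathcal B$, on
which $\operatorname{Re}X$ has a positive lower bound. Cauchy's estimates
then give the derivatives. Until the last step, $\varepsilon=s=0$.

The symbol $\Theta$ denotes any factor $e^{O(\gamma_*T)}$ with an absolute
implied constant. It absorbs powers of $T$. We take $\gamma_*$ so small that
the finitely many such factors below are at most $\delta^{-1/50}$.

Around any solution of Eq.~(\ref{eq:selkov}), the exact equations are
\begin{equation}
\begin{aligned}
\xi'&=-n\xi+J*(2n\xi+uy+u\mathcal N),\\
y'&=-\eta(2f\xi+u^2y+u^2\mathcal N)-(\eta\delta/M)(1-VU^2),
\end{aligned}
\label{eq:exact}
\end{equation}
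where $\mathcal N=v\xi^2+2\xi y+\xi^2y$. Both $H^1$ and $H^2$ are Banach
algebras, and bounds on Fourier modes that are uniform in $m$ are operator
bounds.

\subsection{The approach to threshold}

We follow $\Gamma$ from $t_0=O(\log T)$ to $t_1=3T/4$. By
Eq.~(\ref{eq:energy}) and the equation for $y$, the linear propagator from
$t'$ to $t$ is at most $\Theta$ on nonconstant modes and $\Theta e^{t-t'}$ on
the mean.

The last term of Eq.~(\ref{eq:align}) is smaller than every power of $\delta$,
because $R^2\gg T$. For the mean, $\gamma=1$, and the surviving solution is
the bounded time-shift solution $(1-n,-v')$. The linear evolution of the
initial mean thus stays $O(\delta^{2/3})$. Variation of constants in
Eq.~(\ref{eq:exact}) now gives
\begin{equation}
|\av\xi|+|\av y|\le\Theta(\delta^{2/3}+\delta e^t).
\label{eq:meanbound}
\end{equation}
It also shows that the nonconstant part is at most $\Theta\delta^{1/2}$, and
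differs from its linear evolution by at most $\Theta\delta^{3/4}$. These
bounds close by continuation. Indeed, the square of the mean contributes only
$\Theta\delta^{5/4}e^t$ to Eq.~(\ref{eq:meanbound}), and every nonconstant
forcing term contains a nonconstant factor times a factor at most
$\Theta\delta^{1/4}$.

Consider
\begin{equation}
\Lambda=Ez\left[v'\av\xi+(1-n)\av y\right].
\end{equation}
This is a normalized Wronskian with the time-shift solution, so the linear
terms cancel in its derivative:
\[
\Lambda'=\eta E(1-u)\av{\mathcal N}-(\eta\delta/M)E(z-v)\av{1-VU^2}.
\]
The value $\Lambda(t_0)$ is smaller than every power of $\delta$. Replace
$\mathcal N$ by its quadratic part evaluated on the linear nonconstant
solution, and replace $\av{1-VU^2}$ by $1-f$. Since $E\le e^{-t}$, this
changes the integral by at most $\Theta\delta^{5/4}$. Parseval's identity and
dominated convergence give $\Lambda=O(\delta)$ throughout, and
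\begin{equation}
\Lambda(t_1)=\eta\delta[X+o(1)].
\end{equation}

Let $\Delta$ and $\Omega$ be the deviations of $D$ and $\omega$, evaluated at
$(\av U,\av V)$, from their values on $\Gamma$. Then
\[
\Lambda/E=\eta(z-1)\av\xi+(z-v)\Omega,\qquad
\Delta=\Omega+z\av\xi+O(z|\av\xi|^2).
\]
On $[T/2,t_1]$ we therefore have
$\Omega'=-\eta u\av\xi+O(\delta)=O(T^{-2})(\delta e^t+|\Omega|)$. Also
$|\Omega(T/2)|\le\Theta\delta^{1/2}$. Hence
\begin{equation}
\Omega(t_1)=o(\delta^{1/4}),\qquad \Delta(t_1)=\delta^{1/4}[X+o(1)].
\end{equation}
Below we absorb this $o(1)$ into $X$.

\subsection{The homogeneous spike}

From $t_1$ onward, $(u,v)$ denotes the solution of Eq.~(\ref{eq:selkov}) that
starts at $(\av U,\av V)(t_1)$. We follow it along a path of complex times
with four parts. For real data the path is real and increasing.

(i) Go from $t_1$ to $T$, and then straight to
$t_2=T+\log(\eta T/2)-\log X$. Here $\operatorname{Im}t$ is bounded, and
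$\Gamma$ continues analytically with $z=\eta t+O(\log T)$. While $|z|$ is of
order $T$, Eq.~(\ref{eq:aux}) shows that the deviations from $\Gamma$ obey
\[
\Delta'=\Delta+O(T^{-2})(|\Delta|+|\Omega|),\qquad
\Omega'=O(T^{-2})(|\Delta|+|\Omega|).
\]
Thus $\Delta=Xe^{t-T}[1+O(1/T)]$ and $\Omega=o(1)$, with
$\Omega=O(|\Delta|)$. The deviation of $z$ is $\Omega-\Delta$. So $|z|$ does
remain of order $T$, and $z(t_2)=\eta T/2+O(\log T)$.

(ii) Use $z$ as the independent variable, and go straight to $z=2/T$, reached
at time $t_3$. On this segment $|z+\eta/z|\le\eta T/2+O(\log T)$ and
$\omega=\eta T+O(\log T)$. Hence $z'=z+\eta/z-\omega$ is of order $T$.
Integration gives $t_3-t_2=\log2+o(1)$, that is,
\begin{equation}
t_3=T+\log(\eta T)-\log X+o(1).
\label{eq:t3}
\end{equation}

(iii) Go straight to $t_4=t_3+T^{-3/2}$. As long as
$|v|\le[\frac12+o(1)]\eta T$, the relation $u=(\omega-v)/\eta$ gives
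$|u-T|\le[\frac12+o(1)]T$ and $\operatorname{Re}u^2\ge T^2/5$. The equation
$v'=\eta-\eta u^2v$ then preserves the bound on $v$ and gives
$v(t_4)=O(T^{-2})$.

(iv) Use $\omega$ as the independent variable. Go straight to $\eta T/2$, and
then along the real axis to the section value, reached at time $t_5$. Both
$u$ and $dt$ have argument $o(1)$, so $v=O(R^{-2})$ persists. Thus $n=o(1)$,
and
\begin{equation}
ue^{t-t_4}=T[1+o(1)].
\label{eq:decay}
\end{equation}
The equation $dv/d\omega=(u^2v-1)/(u-1)$ has derivative $u+O(1)$ with respect
to $v$. On the real segment we compare it with the descending part of
$\Gamma$. The difference contracts by $e^{-{\rm const}\,T^2}$. At $t_5$,
therefore, $(u,v)$ equals $\Gamma(t_0)$ up to less than every power of
$\delta$.

These descriptions also give
\begin{equation}
\int_{t_1}^{t_4}|u\,dt|=O(1),\qquad
\int_T^{t_4}|u\,dt|=O(T^{-1/2}),\qquad
\int_{t_1}^{t_4}|f\,dt|=O(T).
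\label{eq:ints}
\end{equation}
For real data the maximum of $u$ is $\omega(t_3)/\eta+o(1)$. By
Eqs.~(\ref{eq:aux}) and (\ref{eq:ints}), it equals
\begin{equation}
\omega_\Gamma(T)/\eta+t_3-T+o(1).
\label{eq:height}
\end{equation}

\subsection{Waves during the spike}

The integrating factor of the first equation in (\ref{eq:linw}) is
$[P(t)/P(t')]^\gamma S(t,t')$. Let $t'$ precede $t$ in parts (i)--(iii).
Then $|P(t')/P(t)|$ and $\arg P$ are bounded. So is $S(t,t')$, because
$\int|u^2dt|$ is bounded in (i) and (ii), and $\operatorname{Re}u^2>0$ in
(iii).

By Eq.~(\ref{eq:ints}) and Gronwall's inequality, the propagator of $(\xi,w)$
is
\begin{equation}
O\left(|P(t)/P(t')|^{\max(\operatorname{Re}\gamma,0)}\right).
\label{eq:prop}
\end{equation}
In addition, $|y(t)|=O(|y(t')|+T\sup|\xi|)$. A mode with $|m|\ge2$ and data of
order one at $t_0$ therefore has $w(t_4)=O(1)$ and $y(t_4)=O(T)$, uniformly
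in $m$.

Now take $\gamma=\gamma_1$. By Eq.~(\ref{eq:align}), it suffices to follow
the solution that agrees with $(\xi_\gamma,w_\gamma)$ at $t_1$. On $[t_1,T]$,
the coefficients of Eq.~(\ref{eq:linw}) differ from those on $\Gamma$ by
$O(e^{t-T}/T)$. This changes the solution at time $T$ by
$O[(1+|CP(T)^\gamma|)/T]$. By Eq.~(\ref{eq:tuning}), $|CP(T)^\gamma|$ is of
order $T^{2-3\gamma_*}$. Equation~(\ref{eq:asym}) thus gives
\[
\xi(T)=CP(T)^\gamma[1+o(1)],\qquad w(T)=o(T).
\]

After time $T$, write $S=S(t,T)$ and
\[
\xi=\xi(T)[P/P(T)]^\gamma S+\xi_{\rm p}.
\]
Since $|P/P(T)|=O(T^3)$, Eq.~(\ref{eq:ints}) gives
$\xi_{\rm p}=O(T^{3\gamma_*-1/2})\sup|w|$. Its contribution to
$w=w(T)-\eta\int u\xi\,dt$ is $o(\sup|w|)$. The main contribution is
determined by
\begin{equation}
\int_T^{t_4}u^{1+\gamma}e^{\gamma(t-t_3)}S\,dt
=\frac{T^{\gamma-1}}{\eta\gamma}[1+o(1)].
\label{eq:key}
\end{equation}

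To prove Eq.~(\ref{eq:key}), fix a small $\theta>0$. Part (i) contributes
$O(T^{-1-\gamma_*})$. In part (ii), $|dt|=O(|dz|/T)$, so the portion with
$|u|\le\theta T$ contributes $O(\theta^{\gamma_*}T^{\gamma_*-1})$. On the
remainder, $t=t_3+o(1)$. Integrating the equation for $v$ gives
$v=\eta TS+o(T)$, and hence $u=T(1-S)+o(T)$. Since $u^2S\,dt=-dS/\eta$ and
$\int|dS|=O(1)$, the remainder contributes
\[
\frac{T^{\gamma-1}}{\eta}
\left[\int_0^{1-\theta}(1-S)^{\gamma-1}dS+o(1)\right].
\]
Letting $\theta\to0$ proves Eq.~(\ref{eq:key}).

The same estimates bound the integral of the absolute value, so
$\sup|w|=O(T)$. With Eqs.~(\ref{eq:tuning}) and (\ref{eq:t3}), we obtain
\begin{equation}
w(t_4)=-\frac{Ce^{\gamma t_3}T^{\gamma-1}}{\gamma}+o(T)
=\eta T\left[\rho X^{-\gamma_*}+o(1)\right].
\label{eq:w4}
\end{equation}
At $t_4$, $S$ is smaller than every power of $1/T$. Hence $\xi(t_4)=O(T)$,
and $y=(w-\eta u\xi)/Q_1$ is $O(T^2)$ there.

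In part (iv), put $(\tilde w,\tilde y)=e^{t-t_4}(w,y)$. Every mode satisfies
\[
\tilde w'=Q\tilde y,\qquad
\tilde y'=-(\eta u^2-1-2nQ)\tilde y-2n\tilde w.
\]
The damping is at least of order $R^2$, and the path has length $O(\log T)$.
Therefore
\[
\tilde w=w(t_4)[1+o(1)]+O(|y(t_4)|/R^2).
\]
For the nonconstant modes above, the last term is $o(T)$, and
$\tilde y(t_5)=o(1)$. Equation~(\ref{eq:decay}) gives
$\xi(t_5)=w(t_4)/(\eta T)+o(1)$. Thus the first harmonic of $\xi$ is
multiplied by $\rho X^{-\gamma_*}+o(1)$ during the return, and all other
nonconstant components tend to zero.

\subsection{Nonlinear terms}

Between $t_1$ and $t_5$, the propagator is at most $\Theta$ on nonconstant
modes and $\Theta\delta^{-1/4}$ on the mean, by Eq.~(\ref{eq:prop}) and the
estimate in part (iv). The mean perturbation of the new reference orbit starts
at zero. Changing the reference alters the nonconstant perturbation by at most
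$\Theta\delta^{3/4}$.

The forcing in Eq.~(\ref{eq:exact}) is at most $\Theta\delta$. Hence the mean
perturbation stays below $\Theta\delta^{3/4}$, and so does the error of the
linear approximation to the nonconstant part. The bounds close because
$\Theta\delta^{3/4}\ll\delta^{1/2}$. A time correction of size
$\Theta\delta^{3/4}$ brings the solution exactly to the section. In the
coordinates (\ref{eq:section}), all these errors are at most
$\Theta\delta^{1/12}=o(1)$.

This proves uniform convergence to the map (\ref{eq:limit}). The return map
is holomorphic, since it is obtained by following a holomorphic flow along
continuously varying paths to a transverse section. The heights and times
follow from Eqs.~(\ref{eq:t3}), (\ref{eq:decay}) and (\ref{eq:height}).

Finally, for fixed $T$ these orbits are bounded and take bounded time. The
real ones have $U$ bounded away from zero. The terms in $\varepsilon$ and $s$
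are thus a regular perturbation, and $\varepsilon_0(T)$ can be chosen to make
their effect $o(1)$. This completes the proof of Theorem~\ref{thm:map}.

The proof also applies to $N$ equally spaced neurons, with integrals replaced
by Riemann sums, for every sufficiently large $N$. The discrete $Q_m$
converge to the continuous ones, and summation by parts gives $Q_m=O(1/m)$
uniformly for $m\le N/2$. So $dQ_1/da<0$ and $\sup_{2\le m\le N/2}\gamma_m<0$
still hold near $a_0$. These are the only special properties of the kernel
that we used.

\section{\label{sec:chaos}chaotic spikes with a fixed axis}

On pure first harmonics, Eq.~(\ref{eq:limit}) sends $X$ to
\begin{equation}
F(X)=\rho^2(1+X)X^{-2\gamma_*}-1.
\end{equation}
This function tends to infinity at both ends of $(0,\infty)$. Its only
critical point is a nondegenerate minimum at $X_c=2\gamma_*/(1-2\gamma_*)$,
where
\[
F(X_c)=\rho^2/\rho_c^2-1,\qquad
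\rho_c^2=(2\gamma_*)^{2\gamma_*}(1-2\gamma_*)^{1-2\gamma_*}.
\]
If $A^{(1)}$ is a nonzero multiple of $\cos(x-\varphi)$, we call $\varphi$
modulo $\pi$ the axis of the state.

\begin{theorem}\label{thm:chaos}
Fix $|\rho|>\rho_c$. Choose the parameters by Eq.~(\ref{eq:tuning}), with $T$
sufficiently large, and then $\varepsilon$ and $s$ sufficiently small. There
is a nonempty rotation-invariant set $\mathcal T$, open in the section in
$H^2$, with the following properties. The error terms refer to $T\to\infty$
and are uniform in the number $j$ of the spike.

(a) Every state in $\mathcal T$ spikes forever. After the first return, the
heights, less a constant, obey Eq.~(\ref{eq:lorenz}). Each height equals the
preceding interval plus a constant plus $o(1)$. If the state is replaced by
its spatial average, the network falls silent.

(b) The axis converges geometrically to a limit within $o(1)$ of its initial
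value. At successive returns, the part of the state that is odd about its axis
tends to zero geometrically in $H^1$.

(c) If $|\rho|$ is close enough to $\rho_c$, there are two disjoint ranges of
heights, tall and short. Every infinite sequence of tall and short spikes
without two consecutive short ones is produced by some state in $\mathcal T$.
\end{theorem}

\begin{theorem}\label{thm:srb}
Fix a sufficiently large number $N$ of neurons, and restrict the network to
states even in $x$. Choose the parameters by Eq.~(\ref{eq:tuning}), with $T$
sufficiently large, and then $\varepsilon$ and $s$ sufficiently small. For a
set of $\rho>\rho_c$ of positive Lebesgue measure, the return map has a
Sinai--Ruelle--Bowen (SRB) measure. That is, it has an invariant probability
measure with a positive Lyapunov exponent and absolutely continuous
conditional measures on unstable manifolds.
\end{theorem}

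\subsection{Sustained firing and memory}

For $|\rho|>\rho_c$, the function $F$ has a positive minimum and grows
sublinearly. Hence there are arbitrarily large compact intervals
$I\subset(0,\infty)$ that it maps into their interiors. Let
$Y=2c(\gamma_*)|A_1|^2-1$, and call $(A-A^{(1)},B,\zeta)$ the residual.
Define $\mathcal T$ by requiring that $Y$ lie in the interior of $I$ and that
the residual have norm less than a small constant $r_0$. Then $X=Y+O(r_0^2)$.

By Theorem~\ref{thm:map}, $\mathcal R(\mathcal T)\subset\mathcal T$, and the
residual is $o(1)$ after one return. Thereafter $X_{j+1}=F(X_j)+o(1)$ and
$h_j=-\log X_j+o(1)$. This gives Eq.~(\ref{eq:lorenz}), and the timing
statement of Theorem~\ref{thm:map} gives the linear law.

The spatial average of a state has $X=-1$. The estimates up to part (i) still
apply at real times, and they give $z-v>\eta$ at time $T+\log(\eta T/2)$.
Uniform solutions of Eq.~(\ref{eq:field}) satisfy $z'\ge z-v$ and
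$v'\le\eta$. So $z-v-\eta$ grows exponentially, and $u\to0$. This proves (a).

For (b), rotate a state so that its axis is $0$, and let $d$ be the $H^1$ norm
of its odd part. The segment joining the state to its even part lies in
$\mathcal T$. The limiting map sends this whole segment to even states, and
$\mathcal R$ preserves evenness. By $C^1$ convergence in $H^1$, the odd part of
the image has norm $o(1)d$.

The first harmonic of the image is bounded away from zero, so the axis moves
by $o(1)d$. The image is bounded in $H^2$. Hence its odd part about the new
axis also has $H^1$ norm $o(1)d$. Iterating and summing the displacements
proves (b).

\subsection{Chaos}

Take first $|\rho|=\rho_c$. Choose $x_4>X_c$ with $F(x_4)>X_c$, and then
$x_1\in(0,X_c)$ with $F(x_1)>x_4$. Choose $x_2<X_c<x_3$ so close to $X_c$ that
$F(x_2),F(x_3)<x_1$. Put $I_1=[x_1,x_2]$ and $I_2=[x_3,x_4]$, corresponding to
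tall and short spikes. Then $F(I_1)$ covers a neighborhood of $I_1\cup I_2$,
and $F(I_2)$ covers a neighborhood of $I_1$.

These inequalities persist for $|\rho|$ slightly above $\rho_c$. We take $I$
to contain both intervals in its interior. Any arc in $\mathcal T$ along which
$Y$ traverses one of them has a subarc whose image traverses any permitted
successor. Starting from an arc with zero residual, we obtain nested compact
subarcs. A point in their intersection proves (c).

For Theorem~\ref{thm:srb} we use the following theorem of Wang and Young
\cite[Sec.~1]{WY}. Let $\mathbb D$ be a closed ball of finite dimension, and
let $g_\mu:I'\times\mathbb D\to I'$ be a $C^3$ family, where $I'$ is an
interval. Assume the following at $\mu=\mu_0$.
\begin{itemize}
\item The map $g_\mu(\cdot,0)$ is a Misiurewicz map of $I'$ into its interior.
\item Each critical value moves with $\mu$ at a different speed from the
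continuation of the point with the same itinerary.
\item At each critical point, the derivative of $g_\mu$ along $\mathbb D$ is
nonzero.
\end{itemize}
Then every family of embeddings of $I'\times\mathbb D$ sufficiently $C^3$
close to $(g_\mu,0)$ has an SRB measure for a set of $\mu$ of positive measure.

The first two conditions hold for $\theta\mapsto\mu+\theta^2$ at any
$\mu_0>-2$ for which the critical point is strictly preperiodic \cite{DH}. We
find this family inside $F$ by the usual rescaling near a critical point
\cite{PT}.

Take $\rho>0$ and use $\alpha=F(X_c)$ as the parameter. Define
$\psi_l(X,\alpha)$ by applying to $X$ the inverse of the increasing branch of
$F$, $l$ times, and then the inverse of the decreasing branch. At $\alpha=0$
we have $F(X)<X$ for $X\ge X_c$, so the first sequence of preimages tends to
infinity. In the variable $L=\log X$, the two inverse branches are
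$L/(1-2\gamma_*)+O(1)$ and $-L/(2\gamma_*)+O(1)$. Both are holomorphic for
large $\operatorname{Re}L$. Hence $\psi_l\to0$ on a fixed complex neighborhood
of $(X_c,0)$, and so do its derivatives.

Let $\alpha_l$ solve $\alpha_l=\psi_l(X_c,\alpha_l)$, and put
$\nu_l=\partial_X\psi_l(X_c,\alpha_l)$. Then $\nu_l\ne0$ and $\nu_l\to0$. With
$b=F''(X_c)/2$ evaluated at $\alpha=0$, set
\[
X=X_c+\nu_l\theta/b,\qquad \alpha=\alpha_l+\nu_l^2\mu/b.
\]
The equation $F(X)=\psi_l(\bar X,\alpha)$ implies $\bar X=F^{l+2}(X)$. By
Taylor expansion it reads $\bar\theta=\mu+\theta^2+o(1)$, in $C^3$ on compact
sets. At $X=X_c$ it also shows that $\alpha>0$.

Fix a large $l$, then a small $r_0$, and then a large $T$. On even states with
$A_1>0$, use $\theta$ and the residual divided by $r_0$ as coordinates. By
Theorem~\ref{thm:map}, $\mathcal R^{l+2}$ is as $C^3$ close as we wish to
$(\mu+\theta^2,0)$. It is an embedding, being a return map of an ordinary
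differential equation.

To meet the third condition, adjoin an auxiliary variable $q$. Add a fixed
small multiple of $q$ to $\bar\theta$, and multiply $q$ by an arbitrarily small
positive constant at each step. The extended map is still an embedding, and
the cited theorem applies to it. Its invariant measures and their unstable
manifolds lie in $q=0$. We thus obtain an SRB measure for $\mathcal R^{l+2}$,
and averaging its images gives one for $\mathcal R$. This proves
Theorem~\ref{thm:srb}.

\section{\label{sec:disc}discussion}

In the regime studied here, the features reported in Ref.~\cite{Wang} have
simple explanations. The heights follow a one-dimensional map because each
spike erases everything except the first harmonic. The height is linear in
the preceding interval because resources accumulate at a constant rate and are
then spent almost completely. In the original units, the slope of the peak of
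$\hat U$ against the interval is $J_a/(\beta\tau_s)$. Since $\rho$ and $C$ have
opposite signs, the modulation reverses during each spike. This is a weak form
of the spike followed by an anti-spike.

Theorem~\ref{thm:chaos} also shows that a fixed axis does not require a
symmetric initial condition. States in $\mathcal T$ become mirror symmetric by
themselves and keep their axis, even when their heights are chaotic. The
network therefore still stores an orientation.

The limitations are substantial. The modulation and the windows in $a$ and
$\lambda$ are exponentially small in $T$, and we have no explicit value for
$\varepsilon_0(T)$. The chaotic run of Ref.~\cite{Wang} has
$\varepsilon=0.02$, $s\approx0.27$ and $\gamma_1\approx0.67$. It is not covered
by our proof, and whether it continues to our regime is open. The SRB measure
is established only for finite networks within the even subspace, whereas
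Theorem~\ref{thm:chaos} holds for the full field without symmetry.

\appendix

\section{\label{app:orbit}construction of the threshold orbit}

Let $\eta\in[4/5,8/9]$, and regard $v$ as a function of $z$. Define $\kappa$
and $\sigma$ by
\begin{equation}
v=\frac{z^2}{z+\kappa},\qquad
v_z=n\sigma=\frac{\eta(1-f)}{z-v}=\frac{\eta(z+\kappa-1)}{\kappa z}.
\label{eq:slope}
\end{equation}
Direct calculation gives
\begin{gather}
n'=n(1-n)(\sigma-1),\qquad
\sigma'=\frac\eta v(2f-\sigma)+n\sigma(\sigma-1),\label{eq:sigma}\\
\kappa=1-z+\sigma z^2(1-n)/\eta,\label{eq:kappa}\\
\kappa z^3\kappa_z=-\Pi(z,\kappa),\qquad
\Pi=\eta(z+\kappa-1)(z+\kappa)^2-\kappa z^2(z+2\kappa).
\end{gather}
Besides Lemma~\ref{lem:orbit}, we prove that on $\Gamma$
\begin{equation}
\tfrac34<\kappa<1,\qquad
\kappa<\tfrac78\ \ (\tfrac14\le z\le1),\qquad
\sigma\le2,\qquad
\sigma\ge2-n\ \ (n\le\tfrac12).
\label{eq:bounds}
\end{equation}

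{\it The strip $3/4<\kappa<1$.} The polynomial
$\Pi(z,1)=z[1-(1-\eta)(z+1)^2]$ changes sign once for $z>0$, from positive to
negative, at some $z>1$. The polynomial $\Pi(z,3/4)$ is negative at $0$, and
its derivative is at least $(3z^2-5z+3)/20>0$. A solution tangent to either
edge therefore lies outside the strip near the tangency. Every exit from the
strip is thus transverse.

{\it The descending branch.} We show that $2-n\le\sigma\le2$ is preserved
while $n<1/2$ and $\kappa<1$. At $\sigma=2$, Eq.~(\ref{eq:sigma}) gives
$\sigma'=6n-4<0$. At $\sigma=2-n$, put $g=1-f$. Then $g<1/2$, since
$f=(1-n)/\kappa$, and
\[
\eta g(1-g)=n^2(1-n)(2-n),\qquad
(\sigma+n)'=(1-n)\left[\frac{n(2-n)}g-(4-5n+2n^2)\right].
\]
We need $g<g_1$, where $g_1=n(2-n)/(4-5n+2n^2)\le3/8$. Since $\eta\ge4/5$, the
inequality $g(1-g)<g_1(1-g_1)$ follows from
\[
4(4-3n)-5n(4-5n+2n^2)^2
=2d\left(1+\tfrac{35}4d+\tfrac{55}2d^2+25d^3+10d^4\right)>0,
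\]
where $d=\frac12-n$.

Start solutions at a small $z$ with $\sigma=2$ and $1-f=O(z^2)$. By
Eq.~(\ref{eq:kappa}) and the sign of $\Pi(z,1)$, they lie in the strip up to
$z=1/4$. Letting the starting point tend to $0$ gives a solution on $(0,1/4]$
with $\kappa=1-z+O(z^2)$. It is unique, because the derivative of the slope
field with respect to $v$ is $\eta(1-u)/(z-v)^2<0$. It therefore depends
continuously on $\eta$.

At $z=1/4$ we have $1-n<4/5$, so Eq.~(\ref{eq:kappa}) gives $\kappa<7/8$. For
$z\ge1/4$,
\[
\Pi(z,\tfrac78)\ge
-\tfrac3{40}z^3-\tfrac{37}{160}z^2+\tfrac7{16}z-\tfrac{49}{640}.
\]
The right side is concave, and positive at $1/4$ and at $1$. Hence
$\kappa<7/8$ on $[1/4,1]$.

{\it Shooting.} Suppose that the branch never leaves the strip. Then
$z'=\kappa z/(z+\kappa)$ eventually lies between positive constants, and $D$
is bounded. Equation~(\ref{eq:aux}) gives
$D=2\eta\int_t^\infty e^{t-t'}u\,dt'=2\eta u+O(u^2)$. Consequently
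\begin{equation}
z-v=\eta-\eta u+O(u^2),\qquad \kappa=\eta-\eta(1-\eta)u+O(u^2).
\label{eq:tail}
\end{equation}

For $\eta=4/5$, we have $\Pi(z,4/5)=-\frac4{25}(z-\frac45)^2\le0$. Thus
$\kappa\ge4/5$, which is incompatible with Eq.~(\ref{eq:tail}). The branch
exits through $\kappa=1$.

For $\eta=8/9$, we have $72\,\Pi(z,7/8)=z^3-\frac{25}4z^2+35z-\frac{49}8$.
This is increasing, and positive at $1/4$. Thus $\kappa<7/8$ for $z\ge1/4$,
which is again incompatible with Eq.~(\ref{eq:tail}). The branch exits through
$\kappa=3/4$.

Both kinds of exit are open conditions on $\eta$. For some intermediate
$\eta$ the branch never exits, and this is $\Gamma$. On it $n<1$. Also $f<1$,
by $\sigma>0$ for $z\le1/4$ and by $\kappa>3/4$ afterwards. This proves
Lemma~\ref{lem:orbit}.

At $n=1/2$ we have $z=\kappa$, and Eq.~(\ref{eq:slope}) gives $\sigma>1$. So
$n$ crosses $1/2$ only once. Finally, $\sigma$ cannot rise through $2$ while
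$n<2/3$. For $n\ge2/3$, the bound $v_z<\eta/\kappa<4/3$ gives $\sigma<2$. This
completes the proof of Eq.~(\ref{eq:bounds}).

\section{\label{app:sign}a wave lowers the threshold}

The integrand of $c(0)$ changes sign. We make it positive by subtracting a
total derivative. Write $\xi,y$ for the surviving solution at $\gamma=0$.
Up to the first zero of $\xi$ we have $y<0$. The ratio $\chi=-y/(2v\xi)$ is
bounded near $-\infty$ by Eq.~(\ref{eq:ybound}), and
\[
\xi'=-n\chi\xi,\qquad \chi'=\eta u^2-\eta\chi/v+n\chi^2.
\]

{\it There is no zero of $\xi$ with $z<2$.} The function $\psi=-2\xi/y$
satisfies $\psi'=-u+\eta u^2\psi(1-v\psi)$. Compare it with
\[
\psi_0=\tfrac43\log(2/z)+1/z-\tfrac12,
\]
which is positive for $z<2$. Since $\kappa>3/4$, we have $\psi_0'<-u$. We also
have $\psi_0<1/v$, because $\frac43\log(2/z)<1/z<\frac12+3/(4z^2)$. Initially
$\psi>\psi_0$. At a first contact we would have $\psi'>-u>\psi_0'$, which is
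impossible.

{\it For $z<2$ we have $2\chi\ge\sigma$.} By Eq.~(\ref{eq:sigma}),
\[
(2\chi-\sigma)'=
\left[-\frac\eta v+\frac n2(2\chi+\sigma)\right](2\chi-\sigma)
+\frac n2\sigma(2-\sigma).
\]
The last term is nonnegative. As $t\to-\infty$, the difference is bounded and
the bracket tends to $-\infty$. The claim follows by integration.

Now define the continuous function
\[
\Phi=\begin{cases}
2v(z-v),& n\le1/2,\\
z^2/2,& n\ge1/2,\ z\le2,\\
2(z-1),& z\ge2.
\end{cases}
\]
The product $E\xi^2\Phi$ vanishes at both ends of $\Gamma$. Subtracting its
derivative in Eq.~(\ref{eq:c}) gives $c(0)=\int E\xi^2\mathcal S\,dt$, where
\[
\mathcal S=(1-z)n(4\chi-1)-\Phi'-(\eta u^2-1-2n\chi)\Phi.
\]
The coefficient of $\chi$ is $2n[\Phi-2(z-1)]$. It is nonnegative, and it
vanishes for $z\ge2$. Replacing $2\chi$ by $\sigma$ therefore gives a lower
bound. We show that this bound is positive, using Eq.~(\ref{eq:bounds}) and
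$4/5<\eta<8/9$.

{\it Case $n\le1/2$.} Here $z<1$. The identity $\eta(1-f)=\sigma v(1-n)$ gives
\[
\mathcal S\ge n(1-z)\left[2\sigma(1-\vartheta)-1-2\eta\right],\qquad
\vartheta=\frac{\kappa^2n^2(1-2n)}{1-n-\kappa n}.
\]
It suffices to prove $2(2-n)(1-\vartheta)>25/9$. For $z\le1/4$, this follows
from $n\le1/4$ and $\vartheta\le n^2$. For $z\ge1/4$, we have $\kappa<7/8$ and
$d=\frac12-n\in[0,\frac3{10}]$. Substituting $\kappa=7/8$ and multiplying by
$36(8-15n)$ reduces the inequality to
\[
4-\tfrac{699}4d+\tfrac{4365}2d^2-441d^3-882d^4>0.
\]
The left side is at least $4-175d+1970d^2$, whose discriminant is negative.

{\it Case $n\ge1/2$, $z\le2$.} Here
\[
2\mathcal S\ge(2-z)^2v_z-\eta-2n(1-z)+z^2(2n-1).
\]
If $z\le1$, then $z>3/4$ and $n<4/7$. Equation~(\ref{eq:slope}) gives
$v_z\ge\eta(4z-1)/(3z)$, and so
\[
2\mathcal S\ge(1-z)
\left[\eta\left(\tfrac{13}3-\tfrac43\left(z+\tfrac1z\right)\right)-2n\right]
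+z^2(2n-1).
\]
The bracket exceeds $\frac45\cdot\frac{14}9-\frac87>0$.

If $z=1+d$ with $0\le d\le1$, then $v_z\ge\eta$. Hence
$v\ge\frac8{15}+\frac45d$ and $n\ge\frac8{15}$, and
\[
2\mathcal S\ge-\tfrac{16}9d+\tfrac{16}{15}d
+(1+d)\left(\tfrac1{15}+\tfrac35d\right)
=\tfrac1{15}-\tfrac2{45}d+\tfrac35d^2>0.
\]

{\it Case $z\ge2$.} Here $u\le1/2$ and $v>4/3$, so
\[
\mathcal S=(3-u)v-2-2\eta u(1-u)>\tfrac{10}3-\tfrac52>0.
\]
This proves Lemma~\ref{lem:sign}.

\section{\label{app:zeros}zeros of the growth coefficient}

For any solution of Eq.~(\ref{eq:linw}) along $\Gamma$, put
$(\hat\xi,\hat w)=P^{-\gamma}(\xi,w)$. Then
\[
\hat\xi'=-\eta u^2\hat\xi+u\hat w,\qquad
\hat w'=-\gamma n\hat w-\eta u\hat\xi.
\]
For $\operatorname{Re}\gamma>0$, the quantity $\eta|\hat\xi|^2+|\hat w|^2$ does
not increase. Hence $\hat w=O(1/t)$ and $\hat\xi'=O(1/t^2)$. So $\hat\xi$ has
a limit, with error $O(1/t)$, locally uniformly in $\gamma$. In particular,
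$C$ is analytic.

There is also a bounded solution, defined for large $t$ by the contraction
\[
\xi_b(t)=-\int_t^\infty\left[\frac{P(t)}{P(t')}\right]^\gamma
S(t,t')\,uw_b\,dt',\qquad
w_b(t)=1+\eta\int_t^\infty u\xi_b\,dt'.
\]
It has $\xi_b=O(1/t)$ and $w_b\to1$. For real $\gamma$, $\xi_b<0$ at large
$t$. Liouville's formula gives
\begin{equation}
\xi w_b-w\xi_b=(\lim\hat\xi)\,P^\gamma e^{\eta\int_t^\infty u^2}.
\label{eq:wronski}
\end{equation}
The solutions with $\lim\hat\xi=0$ are thus the multiples of $(\xi_b,w_b)$.
Subtracting from $(\xi_\gamma,w_\gamma)$ the multiple $C$ of a solution with
$\lim\hat\xi=1$ proves Eq.~(\ref{eq:asym}).

For real $\gamma>0$, let $Z(\gamma)$ be the number of zeros of $\xi_\gamma$.
They are simple, and there are none near $-\infty$. Near a given $\gamma$,
choose a large $t_*$ with $\xi_\gamma(t_*)\ne0$. The number of zeros before
$t_*$ is locally constant. By Eq.~(\ref{eq:wronski}), $\xi_\gamma/\xi_b$ is
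monotone after $t_*$, and constant if $C=0$. So there is exactly one further
zero if $C\xi_\gamma(t_*)<0$, and none otherwise.

Suppose that $C$ vanished identically, or never changed sign, on an interval
$(0,\gamma')$. Then $Z$ would be constant there, except possibly at isolated
points. At $\gamma=0$, however, the angle defined by
$\tan\theta=\sqrt\eta\,\xi/w$ satisfies
\[
\theta'=\sqrt\eta\,u-\eta u^2\sin\theta\cos\theta.
\]
Since $\int^\infty u\,dt=\infty$ and $\int^\infty u^2dt<\infty$, the solution
at $\gamma=0$ has infinitely many zeros. By continuity, $Z(\gamma)\to\infty$
as $\gamma\downarrow0$. This contradiction proves Lemma~\ref{lem:zeros}.

\end{document}
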